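# Incrementally Tracking Time-varying Concepts at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuh, Petsche and Rivest showed that a half-plane drifting by $\gamma$ per step can be tracked with mistake rate $O(\sqrt\gamma)$ by changing the hypothesis as little as possible after each mistake. We extend this to every concept class of finite VC dimension $d$. Given the instance distribution, a least-change rule applied to batches of $O(d)$ mistakes has mistake rate $O(\sqrt{d\gamma})$. Both the rate and the number of stored examples are optimal in general. The rule ignores correctly labeled examples, does not know $\gamma$, and keeps its hypothesis in the class. Unlabeled instances can replace knowledge of the distribution, which removes the logarithmic factor from the known bound for trackers whose hypotheses stay in the class. For half-planes we also improve both of the original constants, reducing their ratio from $\pi/2$ to less than $1.17$.

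## 1 INTRODUCTION

We want to know how much a tracker loses by learning only from its recent mistakes. Kuh, Petsche and Rivest (1991) studied this question for half-planes through the origin. They placed the best mistake rate of an incremental, conservative tracker between $\sqrt{2\gamma/\pi}\approx0.798\sqrt\gamma$ and $\sqrt{\pi\gamma/2}\approx1.253\sqrt\gamma$, up to terms of order $\gamma$. Their upper bound comes from COVER, which turns the hypothesis line until it reaches the mislabeled point.

We first narrow this interval to $[0.930\sqrt\gamma,\ 1.084\sqrt\gamma]$ in the same model. We then prove our main result: a batch form of COVER has mistake rate $O(\sqrt{d\gamma})$ for every class of VC dimension $d$ and every distribution. One inequality gives this bound and also covers random drift, abrupt changes and wrong labels. Such a tracker suits a system that can collect unlabeled data but keeps labels only for its errors.

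Earlier trackers for general classes store a window of labeled examples whose length grows as $\gamma\to0$. Helmbold and Long (1994) obtained $O(\sqrt{d\gamma\log(1/\gamma)})$ with hypotheses in the class. Long (1999) removed the logarithm, using a window of order $\sqrt{d/\gamma}$ and hypotheses outside the class. His result also allows the distribution to drift, which ours does not. For a fixed concept, learners confined to the class cannot always avoid a logarithmic loss (Bousquet *et al.*, 2020). Hanneke, Kanade and Yang (2015) adapted to an unknown drift rate, again with a logarithmic factor. Crammer *et al.* (2010), Hanneke *et al.* (2015) and Ma *et al.* (2026) gave polynomial-time trackers for half-spaces under distributional or margin assumptions. We do not address running time.

Some of our ingredients have precedents. Stepping past a violated constraint goes back to Motzkin and Schoenberg (1954). Choosing the smallest set that contains most of a sample is a principle from learning with positive and unlabeled data (Liu *et al.*, 2002), which we apply to the error region of the hypothesis. We limit each step by a trust region, as is usual in numerical optimization.

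## 2 DEFINITIONS

Instances are drawn independently from a fixed distribution $P_X$ on $X$. The class $C$ consists of functions $X\to\{0,1\}$, has VC dimension $d\ge1$, and satisfies the usual measurability conditions. The distance between concepts is $\rho(c,c')=P_X[c(x)\ne c'(x)]$. Logarithms are to base 2.

At step $t$ an adversary who knows the past chooses the target $c_t\in C$. Then $x_t$ is drawn, the tracker predicts with its current hypothesis, and the label $a_t=c_t(x_t)$ is revealed. The adversary is *$\gamma$-bounded* if $\rho(c_t,c_{t+1})\le\gamma$ for all $t$. The *error* of a hypothesis is its distance from the target.

Let $M_T$ be the number of mistakes in the first $T$ steps. The *mistake rate* is $\mu=\limsup_T \mathbb E M_T/T$. All our lower bounds also hold with $\liminf$.

A tracker is *proper* if its hypothesis is always in $C$, and *conservative* if the hypothesis changes only at mistakes. It is *mistake-driven* if its whole state changes only at mistakes, as a fixed function of the old state and the mislabeled example. In particular, a mistake-driven tracker has no clock. It is *memoryless* if, in addition, its state is just its hypothesis. The conservative incremental trackers of Kuh *et al.*, without side information, are memoryless.

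## 3 ANALYSIS

### 3.1 HALF-PLANES

Let $\mathsf{HS}_2$ be the class of half-planes through the origin. As in the analysis of Kuh *et al.*, let $P_X$ be uniform on the unit circle. Represent a half-plane by the angle of its normal divided by $\pi$. Concepts are then points on a circle of circumference 2, and $\rho$ is arc length.

Place the hypothesis at $0$ and the target at $e\in[0,1]$. An instance lies on the boundary of two half-planes, at positions $\zeta$ and $\zeta-1$, where $\zeta$ is uniform on $[0,1)$. Apart from a null event, it is mislabeled exactly when $\zeta<e$. COVER then moves to the nearer of the two positions.

Put $\eta=\sqrt\gamma$. A *scaled* distance is a distance divided by $\eta$.

#### 3.1.1 Lower bound

The original lower bound lets the tracker find the target exactly after each mistake. We gain by accounting for the uncertainty that remains.

Fix a proper mistake-driven tracker. The greedy adversary moves the target away from the hypothesis by $\gamma$ per step, stopping at the antipode. It picks either direction if the two coincide.

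Condition on the history through an update, and let $q$ be the scaled error just after it. Let the next mistake come $\tau$ steps later, at scaled position $z=\zeta/\eta$. With

$$y_j=\min(q+j\eta,\,1/\eta),\qquad p_j=\prod_{1\le i<j}(1-\eta y_i),$$

we have

$$\Pr[\tau=j,\ z\in dz]=\eta\,p_j\,dz\qquad(j\ge1,\ 0<z<y_j).\tag{1}$$

Define

$$R_\gamma(q)=\eta\,\mathbb E\tau=\eta\sum_{j\ge1}p_j,\qquad J_n(q)=\int_0^\infty s^n\exp(-qs-s^2/2)\,ds,$$

and put $R=J_0$ and $R_0=R(0)=\sqrt{\pi/2}$.

As $\gamma\to0$ and $j\eta\to s$, we have $p_j\to\exp(-qs-s^2/2)$. Also $p_j\le\exp(-\gamma j(j-1)/2)$, so $R_\gamma\to R$ by dominated convergence. The convergence is uniform on $[0,\infty)$, because the functions are nonnegative and nonincreasing, and $R$ is continuous and vanishes at infinity.

Let $q'$ be the scaled error just after the next update. We claim that, uniformly in $q$ and in the tracker,

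$$\mathbb E R_\gamma(q')+\tfrac16R_\gamma(q)\le R_0+o(1).\tag{2}$$

It suffices to check this along sequences $\gamma\to0$ on which $q$ converges in $[0,\infty]$. If $q\to\infty$, then $R_\gamma(q)\to0$ and $R_\gamma(q')\le R_\gamma(0)$, so (2) holds. Suppose the limit is finite.

Condition also on the mislabeled example. This fixes the new hypothesis, and it carries no information about $\tau$ beyond $z$. Let $j_z$ be the first $j\ge1$ with $y_j>z$. By (1), the conditional probability of $\tau=j$ is zero for $j<j_z$ and nonincreasing for $j\ge j_z$.

At most $\lfloor2u/\eta\rfloor+1$ of the positions $y_j<1/\eta$ lie within scaled distance $u$ of the new hypothesis. Hence, with $v_\gamma=\eta(\tau-j_z)$,

$$\Pr[q'\le u,\ y_\tau<1/\eta]\le\Pr[v_\gamma/2\le u]\qquad(u\ge0).$$

Since $R_\gamma$ is nonincreasing and $\Pr[y_\tau=1/\eta]\to0$, it follows that

$$\mathbb ER_\gamma(q')\le\mathbb ER_\gamma(v_\gamma/2)+o(1).$$

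Now write $q$ for the limiting value. By (1), $v_\gamma$ converges in distribution to $v=s-\max(z-q,0)$, where $(s,z)$ has density $\exp(-qs-s^2/2)$ on $s>0$, $0<z<q+s$. Integration by parts gives $nJ_{n-1}=qJ_n+J_{n+1}$ for $n\ge1$. Integrating first over $z$, we find

$$\mathbb Ev=qJ_1+\tfrac12J_2=\tfrac12(J_0+qJ_1),\qquad \mathbb Ev^2=qJ_2+\tfrac13J_3=\tfrac23(J_1+qJ_2).$$

Each ratio $J_{n+1}/J_n$ is nonincreasing in $q$, since its derivative is minus a variance. At $q=0$ we have $J_0=J_2=R_0$ and $J_1=1$. Therefore $J_1\le J_0/R_0$ and $J_2\le R_0J_1$.

The inequality $\exp(-us)\le1-us+u^2s^2/2$ gives $R(u)\le R_0-u+R_0u^2/2$. Thus

$$\begin{aligned}\mathbb ER(v/2)&\le R_0-\tfrac14(J_0+qJ_1)+\tfrac1{12}R_0(J_1+qJ_2)\\&\le R_0-\tfrac16J_0-\left(\tfrac14-\tfrac{\pi}{24}\right)qJ_1\ \le\ R_0-\tfrac16R(q).\end{aligned}$$

This proves (2).

Let $\sigma_i$ be the time of the $i$th mistake, with $\sigma_0=0$, and let $q_i$ be the scaled error just after that time's update. By (2), the increments of $\eta\sigma_i+\frac67R_\gamma(q_i)$ have conditional mean at most $\frac67R_0+o(1)$. Stop at the first $i$ with $\sigma_i>T$, which is $M_T+1\le T+1$. Optional stopping gives

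$$\eta T\le R_\gamma(0)+\left(\tfrac67R_0+o(1)\right)(\mathbb EM_T+1).$$

Letting $T\to\infty$ proves the following.

**Theorem 1.** *For $\mathsf{HS}_2$ under the uniform distribution, the greedy adversary forces every proper mistake-driven tracker to have*
$$\mu\ge\left(\tfrac76-o(1)\right)\sqrt{2\gamma/\pi}\qquad(\gamma\to0).$$

#### 3.1.2 Upper bound

The tracker OVERSHOOT makes COVER's move and then continues in the same direction for a further distance $\eta/2$. It is memoryless. We analyze it with the potential

$$V(y)=\begin{cases}y-\frac25y^2,&0\le y\le\frac12,\\[2pt] \frac3{40}+\frac7{10}y-\frac1{10}y^2,&\frac12\le y\le\frac32,\\[2pt] \frac3{10}+\frac25y,&y\ge\frac32.\end{cases}$$

This function is increasing, concave and continuously differentiable, with $V'\le1$. Put

$$G(y)=y+V'(y)+\int_0^yV(|u-\tfrac12|)\,du-yV(y).$$

Then $G$ is continuous, $G(0)=1$, and differentiation gives the following table.

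| Interval | $G'(y)$ | $G$ at the right endpoint |
|---|---|---|
| $(0,\frac12)$ | $(1-4y)(3-y)/5$ | $121/120$ |
| $(\frac12,1)$ | $(5-4y^2)/40$ | $25/24$ |
| $(1,\frac32)$ | $(17-24y+8y^2)/40$ | $83/80$ |
| $(\frac32,2)$ | $(4-y^2)/10$ | $13/12$ |
| $(2,\infty)$ | $2(2-y)/5$ | |

On the first interval the maximum is $G(1/4)=103/96$. On the third, $G'\le1/40$, so $G\le25/24+1/80$. On the others $G$ is monotone. Hence $G\le13/12$ everywhere.

Let $y$ be the scaled error at a prediction, $y^+$ the scaled error after any update at that step, and $y'$ the scaled error at the next prediction. Then $y'\le y^++\eta$. We show that, for $\eta\le1/50$ and conditionally on the past,

$$\mathbb EV(y')-V(y)\le\tfrac{13}{12}\eta-(1-\eta)\eta y.\tag{3}$$

First suppose $\eta y\le1/2$. A mistake has probability $\eta y$, and it moves the tracker toward the target. Given a mistake, $y^+=|u-1/2|$ with $u$ uniform on $[0,y]$. Concavity gives $V(y')\le V(y^+)+\eta V'(y^+)$, and $\mathbb EV'(y^+)\le V'(y)+\eta y$. The left side of (3) is therefore at most $\eta(G(y)-y)+\eta^2y$, as required.

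Now suppose $e=\eta y>1/2$, and put $v=e-1/2$. COVER may turn the wrong way, but the expected change in error from its move is

$$-\int_0^{1/2}\zeta\,d\zeta+\int_{1/2}^e(1-2e+\zeta)\,d\zeta=-\tfrac18+\tfrac12v(1-3v)\le-\tfrac1{12}.$$

So $\mathbb Ey'\le y-1/(12\eta)+1/2+\eta$. Since $0\le V(y)-\frac25y\le\frac3{10}$, the left side of (3) is below $-1$. The right side is at least $-1$, so (3) holds here too.

The probability of a mistake is $\eta y$. Summing (3) gives $(1-\eta)\mathbb EM_T\le\frac{13}{12}\eta T+V(1/\eta)$, which proves the next bound.

**Theorem 2.** *For $\mathsf{HS}_2$ under the uniform distribution and every $\gamma$-bounded adversary, OVERSHOOT has $\mu\le\frac{13}{12}\sqrt\gamma+O(\gamma)$.*

### 3.2 CLASSES OF FINITE VC DIMENSION

Now let $C$ and $P_X$ be arbitrary. We use one consequence of the theorem of Vapnik and Chervonenkis (1971). There is an absolute integer $\kappa$ such that, for any distribution and any family of sets of VC dimension at most $d$, a sample of $32\kappa d$ independent points estimates the probabilities of all the sets to within $1/16$, with probability at least $0.99$. Put $b=\kappa d$.

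#### 3.2.1 The tracker

BATCH-COVER holds a hypothesis $h\in C$, a radius $r$ and a buffer. Initially $h$ is arbitrary and $r=1$. Each mislabeled example is put in the buffer. When the buffer holds $33b$ examples, the tracker does the following.

1. Call $g\in C$ *admissible* if it disagrees with at most $b$ of the buffered labels. Let $s$ be the infimum of $\rho(h,g)$ over admissible $g$, with $s=\infty$ if there is none.
2. If $s>r$, keep $h$ and double $r$.
3. If $s\le r$, replace $h$ by an admissible $g$ with $\rho(h,g)\le\frac{17}{16}s$, and halve $r$. (If $s=0$, keep $h$ and halve $r$.)
4. Empty the buffer.

With a fixed rule for choosing $g$, this tracker is deterministic, proper and mistake-driven.

The idea is that an admissible concept must differ from $h$ on most of the error region. The nearest one is no farther from $h$ than the target is, so it can differ from $h$ on little else. The radius limits the damage from a misleading batch.

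We carry out the analysis with two extra allowances. First, $a_t$ may be any label chosen from the past and $x_t$. We write $L_T$ for the number of $t\le T$ with $a_t\ne c_t(x_t)$. Second, at step $t$ the tracker may use an estimate $\hat\rho_t$ in place of $\rho$. We put

$$\beta_t=\sup_{g,g'\in C}|\hat\rho_t(g,g')-\rho(g,g')|,\qquad \Delta_t=\rho(c_t,c_{t+1})+\beta_t.$$

#### 3.2.2 Progress in one phase

Fix $\epsilon\in(0,1]$, which appears only in the analysis. A *phase* is the run of steps that fills the buffer once. Condition on the history up to the choice of the phase's first target $c$. Let

$$D=\{x:h(x)\ne c(x)\},\qquad e=P_X(D),\qquad m=\max(2e,r,\epsilon),\qquad \Phi=\log(m^2/r).$$

Primes denote values at the start of the next phase. Let the phase have $\tau$ steps, let $L$ of them have $a_t\ne c_t(x_t)$, and let $W$ be the sum of its $\Delta_t$. Define its *cost* as

$$Q=\frac{2L}{b}+\frac{200\,\epsilon\tau}{b}+\log\left(1+\frac W\epsilon\right).$$

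In every completed phase, $e'\le e+\frac{17}{16}r+W$ and $r/2\le r'\le2r$. Hence $m'\le4m(1+W/\epsilon)$, and

$$\Phi'-\Phi\le5+2Q.\tag{4}$$

We next show that a phase of small cost usually lowers $\Phi$. Let $n_0=\lfloor b/(200\epsilon)\rfloor$. Consider three bad events, defined on the stream from the start of the phase onward, whether or not the phase has ended.

- **B1.** More than $b/2$ of the first $n_0$ steps have both $\rho(c_t,c)\le\epsilon$ and $c_t(x_t)\ne c(x_t)$.
- **B2.** We have $e<16\epsilon$, and at least $32b$ of the first $n_0$ instances lie in $D$.
- **B3.** We have $e\ge16\epsilon$, and some $g\in C$ with $P_X(D\cap\{g=h\})>e/8$ agrees with $h$ on at most $2b$ of the first $32b$ instances that lie in $D$.

Because $c_t$ is chosen before $x_t$, the count in B1 has mean at most $n_0\epsilon\le b/200$. When $e<16\epsilon$, the count in B2 has mean at most $16b/200$. By Markov's inequality, each of these two events has probability at most $0.01$.

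The instances in B3 are independent draws from $P_X(\cdot\mid D)$, and the sets $\{g=h\}$ form a family of VC dimension $d$. So B3 also has probability at most $0.01$.

Suppose the phase is completed, $Q\le1$, and no bad event occurs. Then $L\le b/2$, $\tau\le n_0$ and $W\le\epsilon$. Call a step *stale* if $a_t\ne c(x_t)$. Every target in the phase is within $\epsilon$ of $c$, so the absence of B1 leaves at most $b$ stale steps.

At a step that is not stale, $h$ makes a mistake exactly when $x_t\in D$. At least $32b$ instances of the phase therefore lie in $D$, and the absence of B2 gives

$$e\ge16\epsilon.$$

Moreover, $c$ is admissible. If $\beta$ is the value of $\beta_t$ at the update, then $s\le e+\beta$.

Let $g$ be any admissible concept, and consider the first $32b$ instances in $D$. If $g$ agrees with $h$ on one of them, then either that step is stale, or it is a buffered example on which $g$ is wrong. This happens at most $2b$ times. The absence of B3 gives $P_X(D\cap\{g=h\})\le e/8$.

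In particular $\rho(g,h)\ge7e/8$ for every admissible $g$, so $s\ge7e/8-\beta>0$. Also, $\{g\ne c\}$ is the symmetric difference of $\{g\ne h\}$ and $D$, so

$$\rho(g,c)=\rho(g,h)-e+2P_X(D\cap\{g=h\})\le\rho(g,h)-\tfrac34e.\tag{5}$$

If $s\le r$, the chosen $g$ satisfies $\rho(g,h)\le\frac{17}{16}(e+\beta)+\beta$. By (5),

$$e'\le\tfrac5{16}e+\tfrac{33}{16}\beta+\rho(c,c')\le\tfrac5{16}e+3W\le e/2.$$

Thus $m'\le m/2$ and $r'=r/2$, which gives $\Phi'\le\Phi-1$.

If $s>r$, then $r<e+\epsilon$ and $e'\le e+\epsilon$. Thus $m'\le2(e+\epsilon)\le\frac{17}{16}m$ and $r'=2r$, which gives $\Phi'\le\Phi-1/2$.

Combining these two cases with (4), every completed phase satisfies

$$\Phi'-\Phi\le-\tfrac12+\tfrac{11}2\,\mathbf 1[\text{a bad event occurs}]+8Q.\tag{6}$$

#### 3.2.3 The mistake bound

Fix a horizon $T$. If it cuts off a phase, compute that phase's cost on the steps up to $T$ and set $\Phi'=\Phi-1/2$. Then (6) holds for this phase too. Conditional expectation gives, for every phase,

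$$\mathbb E[\Phi'-\Phi]\le-\tfrac13+8\,\mathbb EQ.$$

Let $N$ be the number of phases begun by step $T$. Initially $\Phi\le2$. Since $m^2/r\ge m\ge\epsilon$, the final value of $\Phi$ is at least $\log\epsilon-1/2$. The function $\log(1+u)$ is subadditive for $u\ge0$, so summing over phases gives

$$\tfrac13\mathbb EN\le\tfrac52+\log\frac1\epsilon+8\,\mathbb E\left[\frac{2L_T+200\epsilon T}{b}+\sum_{t\le T}\log\left(1+\frac{\Delta_t}\epsilon\right)\right].$$

Since $M_T\le33bN$ and $b=\kappa d$, we have proved our main inequality.

**Theorem 3.** *There is an absolute constant $K$ with the following property. Let $C$ have VC dimension $d$, let $P_X$ be arbitrary, and let each $c_t\in C$ be determined before $x_t$ is drawn. For all $T$ and all $\epsilon\in(0,1]$, BATCH-COVER satisfies*

$$\mathbb EM_T\le K\left(\epsilon T+d\log\frac2\epsilon+\mathbb EL_T+d\sum_{t\le T}\mathbb E\log\left(1+\frac{\Delta_t}{\epsilon}\right)\right).$$

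#### 3.2.4 Bounded adversary

Return to correct labels. For a $\gamma$-bounded adversary and exact distances, $\log(1+\Delta_t/\epsilon)\le2\gamma/\epsilon$. Taking $\epsilon=\sqrt{d\gamma}$ gives $\mu\le3K\sqrt{d\gamma}$. If $d\gamma>1$ there is nothing to prove.

When $P_X$ is unknown, let $\hat\rho_t(g,g')$ be the fraction of $x_1,\dots,x_t$ on which $g$ and $g'$ differ. The sets $\{g\ne g'\}$ form a family of finite VC dimension, so $\mathbb E\beta_t\to0$ by uniform convergence. The estimates add at most $(2Kd/\epsilon)\sum_{t\le T}\mathbb E\beta_t=o(T)$ to the bound in Theorem 3. They therefore leave the bound on $\mu$ unchanged.

**Theorem 4.** *For every class of VC dimension $d$, every distribution and every $\gamma$-bounded adversary, BATCH-COVER has*
$$\mu=O(\sqrt{d\gamma}).$$
*It is deterministic, proper and conservative, stores $O(d)$ labeled examples, and does not use $\gamma$. Given $P_X$, it is mistake-driven. Without $P_X$, it attains the same bound by also storing unlabeled instances.*

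With exact distances, other choices of $\epsilon$ handle irregular drift. If the expected total distance moved in $T$ steps is $\Gamma$, then $\epsilon=\min(1,\sqrt{d\Gamma/T}+d/T)$ gives

$$\mathbb EM_T=O\big(\sqrt{dT\Gamma}+d\log(2T)\big).$$

If the target changes fewer than $S\le T/d$ times, by any amounts, then $\epsilon=dS/T$ gives $\mathbb EM_T=O\big(dS\log(2T/(dS))\big)$.

#### 3.2.5 Benign adversary

The benign adversary of Kuh *et al.* turns the unit normal $w_t$ of a half-space through the angle $\pi\gamma$ in a uniformly random direction. Under the uniform distribution on a sphere,

$$\mathbb E[w_t\cdot w_{t+j}]=\cos^j(\pi\gamma)\ge1-j\pi^2\gamma^2/2,\qquad 1-w_t\cdot w_{t+j}\ge2\rho(c_t,c_{t+j})^2.$$

So the expected distance moved in $j$ steps is at most $\frac\pi2\gamma\sqrt j$. Both one such half-space and the intersection of two satisfy

$$\mathbb E\rho(c_t,c_{t+j})\le\pi\gamma\sqrt j\qquad\text{for all }t,j.\tag{7}$$

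Assume only (7), and divide time into blocks of length $n=\lceil(d/\gamma)^{2/3}\rceil$. Apply Theorem 3 to the actual labels and to the sequence that holds each block's first target throughout the block. Then $\mathbb EL_T\le\pi\gamma\sqrt n\,T$. This sequence changes at most $T/n$ times, each time by an expected distance of at most $\pi\gamma\sqrt n$.

Taking $\epsilon=\gamma\sqrt n$ gives $\mu=O(\gamma\sqrt n+d/n)$, a bound that is trivial if $\epsilon>1$. Estimated distances again add only $o(T)$ mistakes.

**Theorem 5.** *For every class of VC dimension $d$, every distribution and every adversary satisfying (7), the same tracker has $\mu=O(d^{1/3}\gamma^{2/3})$.*

The exponent $2/3$ for a single threshold unit appears in Kuh *et al.* (1991) and Kuh (1997). Vicente *et al.* (1998) treat random drift by statistical mechanics.

## 4 LIMITS

### 4.1 THE RATE

We use the class from the lower bound of Helmbold and Long (1994), which they embed in half-spaces. The instance space is $d$ disjoint unit intervals under the uniform distribution. A concept takes an initial segment of each interval.

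Suppose $d\gamma\le1/4$, and let $n=\lfloor\frac12\sqrt{d/\gamma}\rfloor$. In each interval, mark an initial segment of probability $n\gamma/d$. The adversary repeatedly chooses a uniformly random subset of the marked segments. It grows each at speed $\gamma/d$ for $n$ steps, holds them for $n$ steps, and retracts them for $n$ steps.

At a holding step, the instance falls in a marked segment not yet visited in this cycle with probability at least $n\gamma(1-2n^2\gamma/d)\ge n\gamma/2$. Its label is then a fair coin. Hence $\mu\ge n\gamma/12=\Omega(\sqrt{d\gamma})$ for every tracker, even one that knows $P_X$ and has unlimited memory.

### 4.2 THE BUFFER

Raz (2016) proved the following for some $\alpha\in(0,1)$. Let $u\in\{0,1\}^n$ be uniform. A branching program with $n^2/25$ bits of memory that reads at most $2^{\alpha n}$ pairs $(x,\,u\cdot x\bmod2)$, with independent uniform $x$, outputs $u$ with probability $O(2^{-\alpha n})$.

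Let $\gamma=1/N$ with $N\le2^{\alpha n}$, and take the uniform distribution on $\{0,1\}^n\times\{1,\dots,N\}$. The concept $(u,u',j)$ labels $(x,i)$ by $u\cdot x$ if $i\le j$ and by $u'\cdot x$ otherwise, modulo 2. Here $d=\Theta(n)$, and an example or a concept takes $O(n)$ bits.

In each sweep the adversary lets $u'$ be the previous $u$, draws a fresh $u$, and runs $j$ from $1$ to $N$. This adversary is $\gamma$-bounded.

Fix the history before a sweep and the indices $i$ drawn during it. A tracker with $n^2/25$ bits is then a branching program of the above kind. By Parseval's identity, its hypothesis restricted to one index $i$ is within distance $1/4$ of at most four parities. By Raz's theorem, $u$ is one of them with probability $o(1)$.

The expected error at step $j$ is therefore at least $(1/4-o(1))j/N$, so $\mu\ge1/8-o(1)$ as $n\to\infty$. Thus $o(d)$ stored examples and concepts, with $o(d^2)$ further bits, do not suffice in general, even when $\gamma$ is exponentially small in $d$.

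### 4.3 THE DISTRIBUTION

BATCH-COVER measures change by $P_X$. The original COVER needs this too if its bound is to hold for all distributions, because its Euclidean form can fail.

Consider any memoryless rule for $\mathsf{HS}_2$ that does not depend on $P_X$ and is continuous wherever the instance lies on the hypothesis line. Euclidean COVER is such a rule. At those points the rule leaves the hypothesis unchanged for either label, since they are limits of correctly labeled cases.

Take an even $N\ge1/\gamma$, and let $P_X$ be uniform on a short arc $I$. The adversary changes the labels on $I$ from 0 to 1, left to right, in $N$ equal steps. It then changes them from 1 to 0 in the same way, and repeats. All these labelings come from half-planes.

Choose $I$ so short that, once the hypothesis line meets $I$, the normal stays within angle $\pi/4$ of its current value for the next $2N$ steps. Continuity of the composed updates permits this. Within one period, all the hypotheses are then monotone on $I$ in the same direction, with constant functions allowed.

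During one of the two sweeps the target is monotone in the opposite direction. At step $j$ of that sweep the error is at least $\min(j,N-j)/N$. Hence $\mu\ge1/8$, however small $\gamma$ is.

## 5 CONCLUSIONS

Given the instance distribution, a tracker that stores $O(d)$ mistakes attains the optimal worst-case order $\sqrt{d\gamma}$. It needs no window, no clock, no knowledge of the drift rate and no hypotheses outside the class. For half-planes under the uniform distribution, the best leading constant for proper mistake-driven trackers lies between $\frac76\sqrt{2/\pi}$ and $\frac{13}{12}$, so neither of the original constants is the true one.

The exact constant for half-planes remains open. We have not optimized $K$, and the update in BATCH-COVER may be computationally hard for a general class.
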